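\documentclass[12pt]{article}

\usepackage{times, amsfonts, amsmath, amssymb, amsthm, titlesec, booktabs}
\usepackage[authoryear]{natbib}
\usepackage[breaklinks, colorlinks=true, allcolors=blue]{hyperref}
\usepackage[labelfont=bf, labelsep=period, singlelinecheck=false]{caption}

\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{\textbf{Exact reproduction of error-free group testing designs by binomial sampling plans}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent\textbf{Abstract:} Group testing designs for estimating a prevalence $p$ are usually compared one estimator at a time. Assuming independent individuals and error-free tests, we give a comparison that holds for every inferential purpose and every sample size. Any design whose pools have at most $k$ members, however it adapts, overlaps its pools, or retests, is reproduced exactly by a randomized binomial sampling plan on disjoint pools of size $k$. That is, the two final counts of the plan can be turned into data that have the distribution of the original design's data for every $p\in(0,1)$. The least expected number of tests of such a plan is $\E\lceil V/k\rceil/(1-p)^k$, where $V$ is the number of individuals that the original design places in negative pools, and one plan attains it for all $p$. For $p\le 1/k$ this exceeds the expected number of tests of the original design by less than $e$. In this range, binomial sampling plans therefore form a complete class up to fewer than three tests. We also show that the unbiased estimator of Haber, Malinovsky, and Albert has uniformly minimum variance among unbiased estimators from all designs that use pools of size at most $k$ and stop by the $c$th negative test. Finally, with unrestricted pool sizes, $(e+o(1))np$ expected tests are necessary and sufficient to reproduce $n$ individual tests, as $p\to0$ and $np\to\infty$.}
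\\ \\
{\small \noindent\textbf{Keywords:} Binomial sampling plans; comparison of experiments; complete class; group testing; retesting; unbiased estimation.}
\\ \\
{\small \noindent\textbf{Subject Classifications:} 62B15; 62K05; 62L12.}

\section{Introduction}
\label{s:intro}

Pooled testing was proposed by \citet{dorfman1943} as a way of finding the carriers of a rare trait with few tests. It is also widely used when only the prevalence $p$ of the trait is of interest \citep{gibbs1960, thompson1962}. The two uses have led to very different designs. Classification procedures split positive pools, place each specimen in several pools, and adapt as results arrive. Estimation studies typically test disjoint pools of a common size $k$ and record how many are positive.

A natural question is how much is lost by this restriction. The value of retesting for estimation was examined by \citet{sobel1975} and \citet{chen1990}, and later by \citet{brookmeyer1999} and \citet{hepworth2017}. These studies evaluate particular schemes through the variance or mean square error (MSE) of particular estimators. Similar criteria guide the choice of the pool size \citep{swallow1985}, the sequential choice between pooled and individual tests \citep{hardwick1998}, and the correction of bias \citep{burrows1987}. Such comparisons leave open the possibility that a more elaborate design is much better in small samples or for another purpose, such as interval estimation or testing.

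There is some reason to expect this. A single individual test gives an unbiased estimator of $p$, while no fixed number of disjoint pools of size $k\ge2$ does. \citet{haber2018} showed that the same failure occurs for every finite binomial sampling plan and for sampling until $c$ positive pools. Using a theorem of \citet{degroot1959}, however, they found an unbiased estimator for the plan that samples until $c$ \emph{negative} pools. Thus one property of individual testing can be recovered from large pools by counting negatives. Extensions to misclassification and to two traits were studied by \citet{haber2020}.

In this paper, we show that counting negatives recovers the entire distribution of the data, and does so for every design with pools of size at most $k$. Individuals are assumed independent and tests error-free throughout. For each such design we construct a randomized binomial sampling plan which is sufficient for it in the sense of \citet{blackwell1953}, and which has the least expected number of tests among all such plans, simultaneously for all $p$ (Theorem \ref{thm:main}). When $p\le1/k$, as is usual for a rare trait and an assay that limits the pool size, the plan needs fewer than $e$ more tests on average than the design it replaces (Theorem \ref{thm:cc}). In this range, then, retesting, overlapping pools, and adaptive pool sizes cannot together save three expected tests, whatever the loss function and however large the study. The proof rests on a positivity property of the likelihood of overlapping pools (Lemma \ref{lm:pos}), which we have not found in the literature.

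The construction belongs to the subject of Bernoulli factories \citep{keane1994, nacu2005}. Reproducing one individual test amounts to generating an event of probability $t^{1/k}$ from events of unknown probability $t$, a problem treated by \citet{banerjee1979}. In that case our plan reduces to the algorithm of \citet{mendo2019}. Exact reproduction of one experiment by sequential sampling from another has recently been studied by \citet{li2026}, who obtain the first-order behavior of the expected sample size for large budgets. For the pooled experiments considered here, we determine the minimum itself at every sample size.

Sections \ref{s:designs} to \ref{s:main} develop these results. Section \ref{s:models} derives an optimality property of the estimator of \citet{haber2018} and determines the Blackwell order among the three models they compared. Section \ref{s:ind} finds the first-order cost of reproducing $n$ individual tests when the pool size is unrestricted, and Section \ref{s:num} gives numerical values. Proofs are in the Appendix.

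\section{Designs and binomial sampling plans}
\label{s:designs}

\subsection{Group testing designs}

The population is represented by independent variables $\varphi_i\sim Bernoulli(p)$, $i=1,2,\ldots$, with $0<p<1$ and $q=1-p$. A pool is a finite nonempty set $T$ of individuals, and its test is positive if $\max_{i\in T}\varphi_i=1$. A \emph{history} $h$ is a finite sequence of pools together with their results.

A \emph{design} $G$ assigns to each history $h$ a probability distribution $\pi(\cdot\mid h)$, not depending on $p$, on the countable set consisting of all pools and the action ``stop.'' We require that $G$ stop with probability one for every $p$. Its final history is the \emph{record} $R_G$, and its number of tests is $N_G$. Procedures that keep auxiliary random variables in memory are covered by this definition. Given the history, such variables are independent of the population and have a distribution free of $p$, so they can be integrated out and generated afterwards from the record.

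The class of designs whose pools have at most $k$ members is denoted by $\mathcal{G}_k$, and the class of all designs by $\mathcal{G}_\infty$. The class $\mathcal{G}_k$ contains individual testing, as well as all Dorfman, hierarchical, and array procedures that respect the limit $k$.

An individual is \emph{cleared} in $h$ if it belongs to a negative pool of $h$. Let $V(h)$ be the number of cleared individuals, each counted once, and put $V_G=V(R_G)$.

\subsection{Binomial sampling plans}

A \emph{binomial sampling plan of size $k$} is a design $S$ that tests disjoint pools of size $k$ in turn and, having seen $x$ positive and $y$ negative pools, stops with a given probability $s(x,y)$. These are the plans of \citet{girshick1946}, except that we allow randomized stopping. Each pool is positive with probability
\[\theta=1-q^k.\]
The plan visits $(x,y)$ with probability $K(x,y)\theta^x(1-\theta)^y$ and stops there with probability $K^*(x,y)\theta^x(1-\theta)^y$. Here $K^*=sK$, $K(0,0)=1$, and at all other points
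\begin{equation}
\label{eqn:rec}
K(x,y)=(K-K^*)(x-1,y)+(K-K^*)(x,y-1),
\end{equation}
terms with a negative argument being zero. If $Y_S$ is the final number of negative pools, then
\begin{equation}
\label{eqn:wald}
\E_p(Y_S)=\sum_{m\ge1}P_p(N_S\ge m)\,q^k=q^k\,\E_p(N_S),
\end{equation}
whether or not the two sides are finite.

Following \citet{haber2018}, model (a) is the plan that tests a fixed number of pools. Model (b) stops at the $c$th positive pool, and model (c) stops at the $c$th negative pool.

\subsection{Reproduction}

We say that $G'$ \emph{reproduces} $G$ if there is a stochastic matrix $M$, not depending on $p$, such that
\begin{equation}
\label{eqn:rep}
P_p(R_G=h)=\sum_{h'}P_p(R_{G'}=h')\,M(h',h)
\end{equation}
for all histories $h$ and all $p\in(0,1)$. This is Blackwell sufficiency for the parameter $p$. An investigator who has run $G'$ can draw an artificial record from $M$ and analyze it as though $G$ had been run. Every estimator, test, and confidence interval then has exactly the distribution it has under $G$. The artificial record does not describe the status of any actual individual.

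\section{The likelihood of a group testing design}
\label{s:lik}

For a finite family $H$ of finite sets of individuals, let $g_H(p)$ be the probability that every set in $H$ contains a positive individual. Thus $g_H=1$ if $H$ has no members, and $g_H=0$ if the empty set is a member.

Given a history $h$, remove the cleared individuals from each of its positive pools, and write $g_h$ for the function associated with the resulting family. The probability that the pools of $h$ give the results listed in $h$ is
\begin{equation}
\label{eqn:lik}
L_h(p)=q^{V(h)}g_h(p).
\end{equation}
A design reaches $h$ with probability $w(h)L_h(p)$, where $w(h)$ is the product of the probabilities with which it selects the successive pools of $h$.

When positive pools overlap, the polynomial $g_h$ need not factor, and its coefficients in $p$ have both signs. The signs become uniform when it is expanded in $\theta$.

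\begin{lemma}
\label{lm:pos}
Suppose that every set in $H$ has at most $k$ members. Then there are constants $b_x\ge0$ such that
\[g_H(p)=\sum_{x=0}^\infty b_x\theta^x,\qquad \theta=1-q^k,\quad 0\le p<1.\]
\end{lemma}

For example, if $k=2$ and $H=\{\{1,2\},\{1,3\}\}$, then
\[g_H=1-2q^2+q^3=\tfrac12\theta+\tfrac38\theta^2+\tfrac1{16}\theta^3+\cdots.\]
In general, the likelihood of any pattern of positive pools of size at most $k$ is a mixture of the likelihoods of $0,1,2,\ldots$ disjoint positive pools of size $k$.

The next two lemmas concern the other factor in (\ref{eqn:lik}). The first says that randomization cannot increase the number of cleared individuals, and the second bounds the rate at which they can be obtained. Put
\[\mu_k(p)=\max_{1\le j\le k}jq^{j-1},\qquad \mu(p)=\mu_\infty(p)=\max_{j\ge1}jq^{j-1}.\]
For $j\ge2$ we have $jq^{j-1}\ge(j-1)q^{j-2}$ exactly when $p\le1/j$. The first maximum is therefore attained at $j=\min\{k,\lfloor1/p\rfloor\}$.

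\begin{lemma}
\label{lm:cons}
Suppose that (\ref{eqn:rep}) holds. If $P_p(R_{G'}=h')M(h',h)>0$, then $V(h')\ge V(h)$. In particular, $\E_p(V_{G'})\ge\E_p(V_G)$ for all $p$.
\end{lemma}

\begin{lemma}
\label{lm:rate}
If $G\in\mathcal{G}_k$ with $1\le k\le\infty$, then $\E_p(V_G)\le q\mu_k(p)\E_p(N_G)$ for all $p$.
\end{lemma}

\section{Reproduction by binomial sampling plans}
\label{s:main}

\subsection{The exact cost}

Our main result is the following theorem, which is proved in Appendix \ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $k$ be a positive integer and $G\in\mathcal{G}_k$. There is a binomial sampling plan $S_G$ of size $k$ that reproduces $G$ from its stopping point alone and satisfies
\begin{equation}
\label{eqn:cost}
\E_p(N_{S_G})=\frac{\E_p\lceil V_G/k\rceil}{q^k}\qquad\text{for all }p\in(0,1).
\end{equation}
Every binomial sampling plan $S$ of size $k$ that reproduces $G$ has $\E_p(N_S)\ge\E_p(N_{S_G})$ for all $p$. If the two sides are equal and finite at a single $p$, then $S$ and $S_G$ have the same stopping probabilities at all points that they can visit.
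\end{theorem}

Thus the cost of reproducing a design depends only on the distribution of the number of individuals it clears.

\subsection{Construction of the plan}
\label{ss:con}

We run $G$ on a virtual population and answer its tests with the help of real disjoint pools of size $k$. For a history $h$, put $y(h)=\lceil V(h)/k\rceil$ and define the numbers $a_h(x)$ by
\begin{equation}
\label{eqn:F}
F_h(\theta)=\frac{L_h(p)}{(1-\theta)^{y(h)}}=(1-\theta)^{-\{y(h)-V(h)/k\}}g_h(p)=\sum_{x=0}^\infty a_h(x)\theta^x.
\end{equation}
For $r\ge0$ the series of $(1-\theta)^{-r}$ has nonnegative coefficients. Lemma \ref{lm:pos} therefore gives $a_h(x)\ge0$. We set $a_h(-1)=0$.

The procedure moves through states $(h,x)$, where $h$ is the virtual history and $x$ is the number of real positive pools so far. It starts from the empty history with $x=0$. In state $(h,x)$ it draws an action from $\pi(\cdot\mid h)$. If the action is to stop, it reports $h$.

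Otherwise the action is a pool $T$. Let $h^+$ and $h^-$ be the extensions of $h$ by a positive and a negative result for $T$. Then $L_h=L_{h^+}+L_{h^-}$ and $y(h^+)=y(h)$. Since $|T|\le k$, there are two cases.

\medskip
\noindent\textit{Case 1: $y(h^-)=y(h)$.} Here $a_h(x)=a_{h^+}(x)+a_{h^-}(x)$. Move to $(h^\pm,x)$ with probability $a_{h^\pm}(x)/a_h(x)$. No real test is made.

\medskip
\noindent\textit{Case 2: $y(h^-)=y(h)+1$.} Here $F_h=F_{h^+}+(1-\theta)F_{h^-}$, so that
\begin{equation}
\label{eqn:flow}
d(x):=a_h(x)+a_{h^-}(x-1)=a_{h^+}(x)+a_{h^-}(x).
\end{equation}
With probability $a_{h^+}(x)/d(x)$, move to $(h^+,x)$ without testing. Otherwise test a new real pool. If it is negative, move to $(h^-,x)$. If it is positive, replace $x$ by $x+1$ and repeat this choice, keeping the same $h$ and $T$.

\medskip
None of these probabilities involves $p$, and the number of real negative pools in state $(h,x)$ is $y(h)$. Appendix \ref{app:main} shows that a zero denominator is met with probability zero, that the reported history has the distribution of $R_G$, and that the stopping rule can be made to depend on the two real counts only.

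If $G$ is a single individual test, then $F_{h^-}=(1-\theta)^{1/k-1}$. The plan reports a negative at the first negative pool, and after the $x$th positive pool it stops and reports a positive with probability $1/(kx)$. This is the algorithm of \citet{mendo2019} for the power $1/k$.

\subsection{A complete class theorem}

We now compare the cost of $S_G$ with that of $G$ itself.

\begin{theorem}
\label{thm:cc}
Let $k\ge2$ be an integer and $G\in\mathcal{G}_k$.
\begin{enumerate}
\item[(i)] For all $p\le1/k$,
\begin{equation}
\label{eqn:cc}
\E_p(N_{S_G})\le\E_p(N_G)+\left(1-\frac1k\right)^{1-k}.
\end{equation}
The last term is less than $e$, and for each $k$ it cannot be reduced.
\item[(ii)] For all $p\in(0,1)$,
\begin{equation}
\label{eqn:allp}
\E_p(N_{S_G})\le\frac{\mu_k(p)}{kq^{k-1}}\,\E_p(N_G)+\frac{k-1}{kq^k}.
\end{equation}
For no $p$ can the coefficient of $\E_p(N_G)$ be reduced, even if the last term is replaced by a larger constant.
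\item[(iii)] If $G$ tests $m$ pools that are fixed in advance and all have size $k$, with arbitrary overlaps, then $\E_p(N_{S_G})\le m$ for all $p\in(0,1)$.
\end{enumerate}
\end{theorem}

Consider any decision problem about $p$, with a charge for each test and a limit $k$ on the pool size. Every pair of a design and a decision rule is matched by a binomial sampling plan and a rule whose decision has the same distribution for all $p$. By (i), the expected charge rises by less than that of $e$ tests throughout $p\le1/k$. This is the sense in which binomial sampling plans form a complete class. For estimation with convex loss, the rule can be replaced by its conditional expectation given the stopping point, provided it is integrable, and the risk does not increase.

The coefficient in (\ref{eqn:allp}) exceeds one exactly when $p>1/k$, so the range in (i) is the largest possible for plans of size $k$. The coefficient grows slowly at first. If $k\to\infty$ with $kp\to t\ge1$, it tends to $e^{t-1}/t$. This is about $1.14$ at $t=1.594$, the familiar value that maximizes the Fisher information per pool.

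The plan can also be much cheaper than the design. If $G$ tests the rows and columns of a $k\times k$ array, then $N_G=2k$ and $\E_p(V_G)=k^2(2q^k-q^{2k-1})$. By (\ref{eqn:cost}), the plan needs at most $2k-kq^{k-1}+q^{-k}$ tests on average, which is about half as many when $k$ is large and $kp$ is small.

\section{Consequences for models (a), (b), and (c)}
\label{s:models}

\subsection{Optimality of model (c)}

Let $Z$ be the number of positive pools under model (c). \citet{haber2018} obtained from Theorem 4.1 of \citet{degroot1959} that
\[\hat p_{D(c)}(z)=1-\prod_{j=1}^{z}\frac{j+c-1-1/k}{j+c-1},\qquad z=0,1,2,\ldots,\]
is the only function of $Z$ that is unbiased for $p$. They observed that it is the best unbiased estimator over their three models because the other two admit none. It remains best in a much larger class, in which unbiased competitors do exist.

\begin{theorem}
\label{thm:c}
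Consider model (c) with pool size $k$ and $c$ negatives, and let $G\in\mathcal{G}_k$.
\begin{enumerate}
\item[(i)] Model (c) reproduces $G$ if and only if $V_G\le ck$ with probability one.
\item[(ii)] In that case, if $\delta$ is any unbiased estimator of $p$ under $G$ and $\ell(p,\cdot)$ is a nonnegative convex loss on the real line, then
\[\E_p\,\ell\big(p,\hat p_{D(c)}(Z)\big)\le\E_p\,\ell(p,\delta)\qquad\text{for all }p\in(0,1).\]
\item[(iii)] If $G$ reproduces model (c), then $\E_p(N_G)\ge c/q^k$ for all $p\le1/k$.
\end{enumerate}
\end{theorem}

The condition in (i) holds for every design in $\mathcal{G}_k$ that stops by its $c$th negative test, and for every one that uses at most $ck$ specimens. Part (ii) compares designs under this common bound on $V_G$, and does not hold the expected number of tests fixed. The bound in (iii) is the expected number of tests of model (c) itself.

\subsection{Order among the three models}

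The three models can be compared completely. For uniformity, the parameter $c$ of model (a) denotes its number of pools.

\begin{theorem}
\label{thm:order}
One of the models (a), (b), (c) with parameter $c\ge1$ and pool size $k$ reproduces one with parameter $d\ge1$ and pool size $l$ if and only if the condition in Table \ref{tab:order} holds.
\end{theorem}

\begin{table}[ht]
\caption{Conditions under which the row model, with parameters $(c,k)$, reproduces the column model, with parameters $(d,l)$. Here $k\mid l$ means that $k$ divides $l$.}
\label{tab:order}
\begin{tabular*}{\textwidth}{l@{\extracolsep{\fill}}ccc}
\toprule
 & (a) & (b) & (c)\\
\midrule
(a) & $k\mid l,\ dl\le ck$ & never & never\\
(b) & $k\mid l,\ d\le c$ & $k\mid l,\ d\le c$ & never\\
(c) & $dl\le ck$ & never & $l\le k,\ dl\le ck$\\
\bottomrule
\end{tabular*}
\end{table}

Of the three, only model (c) can reproduce a model with smaller pools. The last entry also shows that the limit on the pool size cannot be dropped from Theorem \ref{thm:c}(i).

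\section{Reproduction of individual testing}
\label{s:ind}

\subsection{Fixed pool size}
\label{ss:fixed}

Let $I_n$ be the design that tests $n$ individuals separately. Then $V_{I_n}\sim Bin(n,q)$, and (\ref{eqn:cost}) gives
\begin{equation}
\label{eqn:ind}
\frac{n}{kq^{k-1}}\le\E_p(N_{S_{I_n}})\le\frac{n}{kq^{k-1}}+\frac{k-1}{kq^k}.
\end{equation}

For data already collected under model (c), the conversion is very simple. Given $Z$, start from $W_0=0$, and for $z=0,\ldots,Z-1$ set
\begin{equation}
\label{eqn:crp}
W_{z+1}=\begin{cases}W_z+1&\text{with probability }\dfrac{ck+W_z}{k(c+z)},\\[2mm] W_z&\text{otherwise.}\end{cases}
\end{equation}
Then $W_Z$ is distributed exactly as the number of positives found by testing individuals until $ck$ are negative. The chain (\ref{eqn:crp}) is the number of tables in the two-parameter Chinese restaurant process with parameters $(1/k,c)$, and the assertion is a form of the known formula for its distribution \citep[Chapter 3]{pitman2006}. A short verification is given in Appendix \ref{app:crp}.

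\subsection{Unrestricted pool size}

The best pool size for the leading term in (\ref{eqn:ind}) is $\lfloor1/p\rfloor$, which is unknown. It can be learned from the artificial results as they are produced. The resulting design is optimal to first order among all designs, including those with overlapping pools.

\begin{theorem}
\label{thm:ind}
\begin{enumerate}
\item[(i)] Every design $G\in\mathcal{G}_\infty$ that reproduces $I_n$ satisfies $\E_p(N_G)\ge n/\mu(p)$ for all $p\in(0,1)$.
\item[(ii)] There is an absolute constant $C$ such that, for each $n$, some design $G_n$ with disjoint pools of varying sizes reproduces $I_n$ and satisfies
\[\E_p(N_{G_n})\le\frac{n}{\mu(p)}+C\left(1+\sqrt{np}\right)\qquad\text{for all }p\in(0,1).\]
\end{enumerate}
\end{theorem}

Since $jpq^{j-1}\le1$, we have $n/\mu(p)\ge np$. The two bounds are therefore asymptotically equal whenever $np\to\infty$. If also $p\to0$, then $p\mu(p)\to1/e$, and both are $(e+o(1))np$.

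By contrast, determining the actual status of $n$ individuals takes at least $-n(p\log_2p+q\log_2q)$ tests on average \citep{sobel1959}. This is of order $np\log(1/p)$, which is larger by an unbounded factor as $p\to0$.

\section{Numerical comparisons}
\label{s:num}

Table \ref{tab:num} compares ways of obtaining data with exactly the distribution of individual testing. The first two rows classify actual individuals. They give the cost of Dorfman's procedure with its best pool size and the entropy lower bound for all classification procedures. The last two rows give $1000/\mu_{50}(p)$ and $1000/\mu(p)$, the leading terms of (\ref{eqn:ind}) at the best admissible pool size. The limit of 50 is the one used in the comparisons of \citet{haber2018}.

\begin{table}[ht]
\caption{Expected number of tests per 1000 individual results, in the limit $n\to\infty$.}
\label{tab:num}
\begin{tabular*}{\textwidth}{l@{\extracolsep{\fill}}rrrrrr}
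\toprule
$p$ & 0.001 & 0.01 & 0.05 & 0.1 & 0.2 & 0.3\\
\midrule
Dorfman & 62.8 & 195.6 & 426.2 & 593.9 & 821.3 & 990.3\\
Entropy bound & 11.4 & 80.8 & 286.4 & 469.0 & 721.9 & 881.3\\
Reproduction, $k\le50$ & 21.0 & 32.7 & 132.5 & 258.1 & 488.3 & 680.3\\
Reproduction, any $k$ & 2.7 & 27.0 & 132.5 & 258.1 & 488.3 & 680.3\\
\bottomrule
\end{tabular*}
\end{table}

At $p=0.01$, pools of size 50 reproduce individual testing with about one sixth of the tests used by Dorfman's procedure. This is also less than half of what any classification procedure requires.

\section{Discussion}
\label{s:dis}

For error-free tests and pools of size at most $k$, we have shown that every design is reproduced by a binomial sampling plan, and we have found the cheapest such plan. When $p\le1/k$ and tests are the main expense, the design problem reduces, up to fewer than three expected tests, to the choice of a stopping rule for two counts. The results also explain why sampling until negatives succeeded in \citet{haber2018}. Positive pools of size $k$ can stand in for any pattern of positive pools of size at most $k$, whereas every cleared individual in the artificial record must be matched by a real one.

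Several qualifications matter in applications. First, our costs are expectations. An unbounded number of tests cannot be avoided in general, since a bounded plan yields only polynomials in $q^k$. Second, the plan may need more specimens than the design it replaces. By (\ref{eqn:cost}) it uses at most $q^{-k}\{\E_p(V_G)+k-1\}$ on average, and $V_G$ is at most the number used by $G$, so in a large study the relative increase is small when $kp$ is small. Third, the coefficients $a_h(x)$ may be hard to compute for complicated overlaps. This does not affect the use of Theorem \ref{thm:cc} as a reason to search among binomial sampling plans directly.

The lower bounds use the requirement that reproduction be exact for all $p\in(0,1)$, including values near one. If exactness is required only below a known bound on $p$, the upper bounds remain valid but may not be the best possible. We have also not treated misclassification or several traits. In those settings \citet{haber2020} showed that binomial and multinomial sampling plans admit no unbiased estimator with values in the parameter space, which suggests that a different formulation is needed.

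The main remaining question concerns $p>1/k$. Plans of the single size $k$ are then no longer complete, by Theorem \ref{thm:cc}(ii). We do not know whether designs with disjoint pools of varying sizes form a complete class, up to a bounded number of tests, over the whole range of $p$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lm:pos}}

The function $g_H$ is a polynomial in $q=(1-\theta)^{1/k}$, so it has a power series in $\theta$ that converges for $|\theta|<1$. We prove that the coefficients are nonnegative by induction on the number of individuals in the union of $H$. If $H$ has no members or contains the empty set, then $g_H$ is $1$ or $0$. This covers the start of the induction. Otherwise, let $A_1,\ldots,A_m$ be the members of $H$, all nonempty.

Call an individual $v$ pivotal if the event defining $g_H$ holds when $\varphi_v$ is set to one and fails when it is set to zero. Give each individual its own probability $p_v$. The probability of the event is affine in $p_v$, with slope equal to the probability that $v$ is pivotal. This gives the standard formula \citep{russo1981}
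\[\frac{dg_H}{dp}=\sum_vP_p(v\text{ is pivotal}).\]

Now $v$ is pivotal exactly when every set not containing $v$ has a positive member, and some set $A_i$ containing $v$ has $A_i\setminus\{v\}$ entirely negative. Partition this event according to the least such $i$. The part with index $i$ is the event that
\begin{enumerate}
\item[(1)] $A_i\setminus\{v\}$ is entirely negative, and
\item[(2)] $A_j\setminus\{v\}$ has a positive member for each $j$ such that $j<i$ or $v\notin A_j$.
\end{enumerate}
In the presence of (1), the set $A_j\setminus\{v\}$ in (2) may be replaced by $A_j\setminus A_i$. The two conditions then involve disjoint sets of individuals. Hence this part has probability $q^{|A_i|-1}g_{H(v,i)}$, where
\[H(v,i)=\{A_j\setminus A_i:\ j<i\text{ or }v\notin A_j\}.\]
Since $d\theta/dp=kq^{k-1}$, we obtain
\begin{equation}
\label{eqn:der}
\frac{dg_H}{d\theta}=\frac1k\sum_{i=1}^m\sum_{v\in A_i}(1-\theta)^{-(k-|A_i|)/k}\,g_{H(v,i)}.
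\end{equation}

Each family $H(v,i)$ consists of sets of size at most $k$ and involves fewer individuals than $H$. By induction, $g_{H(v,i)}$ has nonnegative coefficients. So does the power of $1-\theta$ in (\ref{eqn:der}), because $|A_i|\le k$. Thus $dg_H/d\theta$ has nonnegative coefficients. As $g_H=0$ at $\theta=0$, the lemma follows.

\subsection{Proofs of Lemmas \ref{lm:cons} and \ref{lm:rate}}
\label{app:cons}

For Lemma \ref{lm:cons}, keep only the term $h'$ in (\ref{eqn:rep}). By (\ref{eqn:lik}), there is a constant $\gamma>0$ such that
\[\gamma\,q^{V(h')}g_{h'}(p)\le P_p(R_G=h)\le q^{V(h)}\qquad\text{for all }p\in(0,1).\]
Since $h'$ has positive probability, none of its positive pools consists wholly of cleared individuals. Hence $g_{h'}(p)\to1$ as $p\to1$, and the inequality forces $V(h')\ge V(h)$. Taking expectations under the joint distribution $P_p(R_{G'}=h')M(h',h)$ gives the second assertion.

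For Lemma \ref{lm:rate}, suppose that after a history $h$ of positive probability the design tests a pool with $t\le k$ uncleared members. A positive result leaves $V$ unchanged, and a negative result increases it by $t$. Removing individuals from the sets of a family cannot increase $g$, so $g_{h^-}\le g_h$. The conditional probability of a negative result is therefore
\[L_{h^-}/L_h=q^t\,g_{h^-}/g_h\le q^t,\]
and the conditional mean increase of $V$ is at most $tq^t\le q\mu_k(p)$. The expected increase at the $m$th test is thus at most $q\mu_k(p)P_p(N_G\ge m)$. Summing over $m$ proves the lemma.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\textit{Distribution of the reported history.} We claim that the procedure of Section \ref{ss:con} satisfies
\begin{equation}
\label{eqn:inv}
P_p\{\text{state }(h,x)\text{ is entered}\}=w(h)\,a_h(x)\,\theta^x(1-\theta)^{y(h)}.
\end{equation}
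Here $x$ is the count at the moment when the virtual history becomes $h$. For the empty history, $F_h=1$ and the claim is clear. Assume it for $h$, fix a pool $T$ with $\pi(T\mid h)>0$, and put
\[w'=w(h)\pi(T\mid h)=w(h^+)=w(h^-),\qquad y=y(h).\]
In Case 1, multiplying (\ref{eqn:inv}) by $\pi(T\mid h)a_{h^\pm}(x)/a_h(x)$ gives the claim for $h^\pm$. If $a_h(x)=0$, then the state has probability zero and $a_{h^\pm}(x)=0$, so the claim again holds.

In Case 2, let $r(x)$ be the probability that the choice following (\ref{eqn:flow}) is made, for this $h$ and $T$, with count $x$. We show by induction on $x$ that
\[r(x)=w'\,d(x)\,\theta^x(1-\theta)^y.\]
The choice can be reached directly from state $(h,x)$, which contributes $w'a_h(x)\theta^x(1-\theta)^y$. For $x\ge1$ it can also be reached by testing at count $x-1$ and finding a positive pool. This contributes
\[r(x-1)\,\frac{a_{h^-}(x-1)}{d(x-1)}\,\theta=w'a_{h^-}(x-1)\theta^x(1-\theta)^y,\]
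where both sides are read as zero if $d(x-1)=0$. The sum is as stated, by (\ref{eqn:flow}). In particular, a choice with $d(x)=0$ is reached with probability zero.

It follows that $(h^+,x)$ is entered with probability $w'a_{h^+}(x)\theta^x(1-\theta)^y$, and $(h^-,x)$ with probability $w'a_{h^-}(x)\theta^x(1-\theta)^{y+1}$. This proves (\ref{eqn:inv}).

Summing (\ref{eqn:inv}) over $x$ and using (\ref{eqn:F}), we find that $h$ is reported with probability
\[w(h)\pi(\text{stop}\mid h)L_h(p)=P_p(R_G=h).\]
These probabilities sum to one, so the procedure ends almost surely. It does so with exactly $y(h)$ real negative pools, where $h$ is the reported history.

\medskip
\noindent\textit{Reduction to the two counts.} This is the usual reduction by sufficiency \citep{bahadur1954}. Because its randomization is free of $p$, the procedure visits the real counts $(x,y)$ with probability $K(x,y)\theta^x(1-\theta)^y$ for some constants $K(x,y)$. By (\ref{eqn:inv}), it stops there and reports $h$ with probability $K_h(x,y)\theta^x(1-\theta)^y$, where
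\[K_h(x,y)=w(h)\,\pi(\text{stop}\mid h)\,a_h(x)\,\mathbf{1}\{y=y(h)\}.\]
Put $K^*=\sum_hK_h$. Almost surely each visit ends in a stop or in a further test, so $K$ and $K^*$ satisfy (\ref{eqn:rec}).

Define $S_G$ by $s=K^*/K$, with $s=1$ where $K=0$. By induction on $x+y$, this plan has the same visiting and stopping probabilities as the procedure. On stopping at $(x,y)$, report $h$ with probability $K_h(x,y)/K^*(x,y)$. This reproduces $G$, and $Y_{S_G}$ has the distribution of $\lceil V_G/k\rceil$. Equation (\ref{eqn:cost}) now follows from (\ref{eqn:wald}).

\medskip
\noindent\textit{Minimality and uniqueness.} Let $S$ be a plan of size $k$ that reproduces $G$, and give the two records the joint distribution $P_p(R_S=h')M(h',h)$. Since $V_S=kY_S$, Lemma \ref{lm:cons} gives $Y_S\ge\lceil V_G/k\rceil$ almost surely. With (\ref{eqn:wald}), this proves minimality.

Suppose that the expectations are equal and finite at one $p$. Then $Y_S=\lceil V_G/k\rceil$ almost surely at that $p$. The same holds for every $p$, because the pairs $(h',h)$ of positive probability do not depend on $p$. Hence the stopping coefficients of $S$ satisfy
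\[\sum_xK^*(x,y)\theta^x=(1-\theta)^{-y}P_p(\lceil V_G/k\rceil=y),\qquad 0<\theta<1.\]
This determines $K^*$. Then (\ref{eqn:rec}) determines $K$, and $s=K^*/K$ is determined wherever $K>0$.

\subsection{Proof of Theorem \ref{thm:cc}}

Since $\lceil V_G/k\rceil\le(V_G+k-1)/k$, inequality (\ref{eqn:allp}) follows from (\ref{eqn:cost}) and Lemma \ref{lm:rate}. If $p\le1/k$, then $\mu_k(p)=kq^{k-1}$ and
\[\frac{k-1}{kq^k}\le\left(1-\frac1k\right)^{1-k}=\left(1+\frac1{k-1}\right)^{k-1}<e.\]
This gives (\ref{eqn:cc}).

For sharpness, let $G$ be model (c) with pool size $j\le k$ and $d$ negatives. Then
\[\E_p(N_G)=d/q^j,\qquad \E_p(N_{S_G})=\lceil dj/k\rceil/q^k.\]
If $j=d=k-1$, then $\lceil dj/k\rceil=k-1$ and the difference of the two expectations is $(k-1)p/q^k$. At $p=1/k$ this equals the last term of (\ref{eqn:cc}). If instead $j$ attains $\mu_k(p)$ and $d$ is a multiple of $k$, the ratio of the expectations is $\mu_k(p)/(kq^{k-1})$. Letting $d\to\infty$ completes (ii).

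For (iii), $\lceil V_G/k\rceil$ is at most the number of negative tests of $G$, which has mean $mq^k$. Apply (\ref{eqn:cost}).

\subsection{Proof of Theorem \ref{thm:c}}

Necessity in (i) follows from Lemma \ref{lm:cons}. Conversely, if $V_G\le ck$, then $Y_{S_G}\le c$ almost surely. The plan $S_G$ therefore never tests after its $c$th negative pool, since such a test would be negative with positive probability. So $S_G$ can be run on the record of model (c), and this reproduces $G$.

For (ii), generate $R_G$ from the record of model (c) and compute $\delta$ from it. Given $Z$, the record of model (c) has a distribution free of $p$. Hence $\E(\delta\mid Z)$ is a statistic, and it is unbiased. By the uniqueness quoted in Section \ref{s:models}, it equals $\hat p_{D(c)}(Z)$. Jensen's inequality gives the result.

For (iii), Lemmas \ref{lm:cons} and \ref{lm:rate} give $ck\le\E_p(V_G)\le kq^k\E_p(N_G)$ when $p\le1/k$.

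\subsection{Proof of Theorem \ref{thm:order}}

Call the row model the source and the column model the target. There are three general necessary conditions.

First, by Lemma \ref{lm:cons}, a source of type (a) or (c) can reproduce only a target with $V\le ck$. This excludes targets of type (b), and requires $dl\le ck$ for the others.

Second, the probability of a record with disjoint pools vanishes at $p=0$ to an order equal to its number of positive pools. The argument of Appendix \ref{app:cons}, with $p\to0$, shows that a source of type (a) or (b) can reproduce only a target with at most $c$ positive pools. This excludes targets of type (c), and requires $d\le c$ for the others.

Third, under a source of type (a) or (b), the probability of any randomized event is a power series in $q^k$ that converges for $q<1$. The first target pool is negative with probability $q^l$, so $k\mid l$.

It remains to exclude $l>k$ when both models are of type (c). Put $\alpha=l/k>1$. Under the source, the probability of any randomized event is $(1-\theta)^c$ times a series in $\theta$ with nonnegative coefficients. Considering the event that the target has $x$ positive pools, we see that
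\[(1-\theta)^{\alpha d-c}\{1-(1-\theta)^\alpha\}^x\]
must have nonnegative coefficients. Its coefficient of $\theta^{x+1}$ is $\alpha^x\{c-\alpha d-x(\alpha-1)/2\}$, which is negative for large $x$.

For sufficiency, suppose first that $k\mid l$. A pool of size $l$ can be imitated by reading up to $l/k$ source pools and stopping at the first positive one. This uses one positive source pool if the imitated result is positive, and none otherwise. The entries in rows (a) and (b) follow. In row (c), the last entry follows from Theorem \ref{thm:c}(i). So does the first, since model (c) then reproduces $I_{dl}$, whose results can be combined into $d$ pools of size $l$.

\subsection{Verification of (\ref{eqn:crp})}
\label{app:crp}

Let $b_w(z)$ be the coefficient of $\theta^z$ in $\binom{ck+w-1}{w}p^w$, with $b_{-1}=0$. We have $(1-\theta)\,dp/d\theta=q/k$. Differentiating $p^w$ and comparing coefficients therefore gives
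\[(z+1)b_w(z+1)=\left(z-\frac wk\right)b_w(z)+\frac{ck+w-1}{k}\,b_{w-1}(z).\]
Divide by $(z+1)\binom{c+z}{z+1}=(c+z)\binom{c+z-1}{z}$. Then $b_w(z)/\binom{c+z-1}{z}$ satisfies the forward equation and the initial condition of the chain (\ref{eqn:crp}), so it equals $P(W_z=w)$. Consequently,
\[P_p(W_Z=w)=(1-\theta)^c\sum_zb_w(z)\theta^z=\binom{ck+w-1}{w}q^{ck}p^w.\]

\subsection{Proof of Theorem \ref{thm:ind}}

By Lemmas \ref{lm:cons} and \ref{lm:rate}, $nq\le\E_p(V_G)\le q\mu(p)\E_p(N_G)$, which is (i). We turn to (ii).

\medskip
\noindent\textit{The design.} Let $J=\lfloor\log_2n\rfloor$. As a pilot, test new pools of size $2^{i+1}$ for $i=J,J-1,\ldots,1$, until one is negative. Let $B$ be the index $i$ of that pool, or $B=0$ if there is none. Produce an initial block of $2^B$ artificial individual results by Theorem \ref{thm:main}, using pool size $2^B$.

Then proceed in stages. Suppose that $m<n$ results have been produced, of which $W$ are positive. Put
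\[\tilde p=\min\left\{1,\frac{W+6}{m}\right\},\qquad \kappa=\lfloor1/\tilde p\rfloor,\]
and produce $m'=\min\{m,n-m\}$ further results by Theorem \ref{thm:main}, using new pools of size $\kappa$.

Given everything before it, each block consists of independent $Bernoulli(p)$ variables. The design therefore reproduces $I_n$. Moreover, conditionally on the pilot, $W\sim Bin(m,p)$ at each stage. The next three steps are conditional on the pilot.

\medskip
\noindent\textit{Large pool sizes.} Let $Q=q^{-\kappa}\mathbf{1}\{\kappa\ge2\}$. Take an integer $j\ge2$ with $q^j\le1/16$, and put $\sigma=q^{j/2}$. Since $q^{(j-1)/2}\le q^{j/4}\le1/2$, we have $\sigma\le\sqrt q/(1+\sqrt q)$. Hence $q+p\sigma\le\sqrt q=\sigma^{1/j}$. By Markov's inequality applied to $\sigma^W$,
\[P_p(\kappa\ge j)=P_p(W\le m/j-6)\le\sigma^{6-m/j}(q+p\sigma)^m\le\sigma^6=q^{3j}.\]
For $t\ge16$, apply this to the least $j\ge2$ with $q^{-j}\ge t$. It gives $P_p(Q\ge t)\le t^{-3}$, and so
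\begin{equation}
\label{eqn:Q}
\E_p(Q^2)\le16^2+\int_{16}^\infty2t^{-2}\,dt<17^2.
\end{equation}

\medskip
\noindent\textit{Loss from the estimated pool size.} Let $\psi(j)=q^{1-j}/j$ and $j_0=\lfloor1/p\rfloor$, so that $\psi(j_0)=1/\mu(p)$. The function $\psi$ is log-convex, hence convex, and
\[\psi(j)-\psi(j-1)=q^{1-j}\,\frac{jp-1}{j(j-1)},\qquad j\ge2.\]
If $\kappa>j_0$, convexity and $\tilde p\le1/\kappa$ give
\[\psi(\kappa)-\psi(j_0)\le(\kappa-1)\{\psi(\kappa)-\psi(\kappa-1)\}=q^{1-\kappa}\left(p-\frac1\kappa\right)\le q^{1-\kappa}(p-\tilde p).\]
If $\kappa<j_0$, then $q^{1-j}\le(1-1/j)^{1-j}<e$ for $\kappa<j\le j_0$. Using $\tilde p>1/(\kappa+1)$, we get
\[\psi(\kappa)-\psi(j_0)\le e\sum_{j>\kappa}\frac{1-(\kappa+1)p}{j(j-1)}=e\,\frac{1-(\kappa+1)p}{\kappa}\le2e(\tilde p-p).\]
Since $q^{1-\kappa}\le1+Q$, in all cases
\begin{equation}
\label{eqn:reg}
\psi(\kappa)\le\frac1{\mu(p)}+2e(1+Q)|\tilde p-p|.
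\end{equation}

\medskip
\noindent\textit{Cost of a stage.} By (\ref{eqn:ind}), the expected number of tests in a stage, given $\kappa$, is at most $m'\psi(\kappa)+Q$. Also $m|\tilde p-p|\le|W+6-mp|$, and the right side has second moment at most $mp+36$. By (\ref{eqn:Q}), (\ref{eqn:reg}), $m'\le m$, and the Cauchy--Schwarz inequality, the expected cost of the stage is at most
\begin{equation}
\label{eqn:stage}
\frac{m'}{\mu(p)}+36e\sqrt{mp+36}+17.
\end{equation}
The stages have $m\in\{2^B,2^{B+1},\ldots,2^J\}$, and their values of $m'$ sum to less than $n$. Summing (\ref{eqn:stage}), their total expected cost is at most
\[\frac{n}{\mu(p)}+C_1\sqrt{np}+C_1(J-B+1)\]
for an absolute constant $C_1$.

\medskip
\noindent\textit{The pilot and the initial block.} The pilot uses at most $J-B+1$ tests. For $1\le i\le J$, the event $B<i$ requires the pilot pool of size $2^{i+1}$ to be positive. Therefore
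\[\E_p(J-B)\le\sum_{i=1}^J\min\{1,2^{i+1}p\}\le4+\log_2(1+np).\]
By (\ref{eqn:cost}), the expected cost of the initial block is one if $B=0$, and at most $q^{-2^i}$ if $B=i\ge1$. Consider the sum $\sum_{i\ge1}P_p(B=i)q^{-2^i}$. The terms with $q^{2^i}\ge1/2$ total at most 2. Each remaining term is at most $q^{2^i}$, because $P_p(B=i)\le q^{2^{i+1}}$. These bounds are successive squares starting below $1/2$, so they total at most 1. The initial block thus costs at most 4 tests on average.

Adding the three contributions and using $\log_2(1+np)\le2\sqrt{np}$ proves (ii).

\end{document}
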